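# Equilibrium Portfolios for Likelihood Estimation in Linear MDPs: The Exact Cover–Ordentlich Bound on Every Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

Hung et al. (2023) observed that maximum likelihood estimation in a linear (mixture) MDP is an online portfolio problem in which a feature-dependent polytope replaces the simplex. We ask how much of the classical finite-horizon portfolio guarantee survives this replacement, and show that all of it does. On every $n$-dimensional convex body, the Bayesian portfolio whose prior is the pluripotential equilibrium measure has regret at most $\sum_{t=1}^T\log\big(1+\frac{n}{2t-1}\big)$ for every $T$. This is exactly the bound of Cover and Ordentlich for the Dirichlet(1/2) portfolio on the simplex, and equality occurs only for pyramids. The bound extends to online exp-concave optimization, where it improves on exponential weights at every horizon $T\ge2$. The proof encodes the data as extra coordinates of a larger convex body and uses the conservation of Monge–Ampère mass. For linear MDPs, we deduce that the maximum log-likelihood ratio is at most $\frac{n-1}{2}\log t+O(\log\log t)$, uniformly over time, with no lower bound on the transition probabilities. The coefficient $\frac{n-1}{2}$ is optimal.

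## 1 Introduction

In a linear mixture MDP, called a linear MDP below, the transition probabilities are $\langle\phi(s'|s,a),\theta^*\rangle$ for known features $\phi$ and an unknown $\theta^*\in\mathbb R^d$ (Zhou et al., 2021). Hung et al. (2023) proposed to learn such models by Value-Biased Maximum Likelihood Estimation (VBMLE). Their analysis treats the observed features as price vectors and the parameter as a portfolio, so that the maximum likelihood estimator (MLE) becomes Follow-the-Leader. They identify the feasible set as the main difference between the two problems. Their bounds on the portfolio regret and on the confidence radius have order $d^2p_{\min}^{-2}\log t$, where $p_{\min}$ is the smallest nonzero transition probability.

The feasible set also separates the known portfolio guarantees. On an $n$-dimensional simplex, Cover and Ordentlich (1996) showed that the Dirichlet(1/2) prior has worst-case regret exactly

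$$r_n(T):=\sum_{t=1}^T\log\Big(1+\frac{n}{2t-1}\Big).\tag{1}$$

On a general convex set, the best published bound we know uses the uniform prior. It equals $\sum_{t\le T}\log(1+n/t)$, which is twice as large for long horizons. The feasible set of a linear MDP can have as many facets as there are transitions, and its dimension can be comparable to the horizon. Remainder terms that depend on the set are therefore of little use. This raises the following question: *Is there, for every feasible set, a prior that retains the exact guarantee (1) at every horizon?*

We show that there is. Our contributions are as follows.

- We prove that the equilibrium measure $\mu_K$ of a convex body $K\subset\mathbb R^n$ satisfies $\max_K f\le e^{r_n(T)}\int f\,d\mu_K$ whenever $f$ is a product of $T$ nonnegative affine functions. We also determine all cases of equality.
- We obtain regret $r_n(T)/\alpha$ for $\alpha$-exp-concave losses on every convex body, without gradient bounds or knowledge of the horizon.
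- We give an explicit confidence sequence for the MLE in linear MDPs and show that its leading coefficient cannot be improved.

## 2 Related Works

**Universal Portfolios.** Cover (1991) introduced the Bayesian portfolio. Cover and Ordentlich (1996) proved (1) using the prior of Krichevsky and Trofimov (1981). For a known horizon, the minimax regret on the simplex is the logarithm of the multinomial Shtarkov sum (Shtarkov, 1987; Ordentlich and Cover, 1998). It is asymptotically smaller than (1) by $\frac n2\log2$ (Xie and Barron, 2000). Efficient algorithms with larger constants are given by Jézéquel et al. (2022).

**General Feasible Sets.** For $\alpha$-exp-concave losses, Hazan et al. (2007) showed that exponential weights with the uniform prior has regret at most $\frac n\alpha(1+\log(T+1))$. Li and Tseng (2026, Theorem 4.5) give the sharper form $\frac1\alpha\log\binom{T+n}{n}=\frac1\alpha\sum_{t\le T}\log(1+n/t)$. Our bound replaces each $t$ in this sum by $2t-1$. A prominent example beyond the simplex is the set of quantum states (Zimmert et al., 2022).

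**Equilibrium Measures.** Bedford and Taylor (1986) computed the equilibrium measure of a symmetric convex body. Burns et al. (2010) treated all convex bodies, by identifying the metric of Baran (1995) with the inscribed-ellipse construction of Sarantopoulos (1991). Their theorem is the one deep result that we use. Maximizing Fisher information over measurements goes back, for quantum states, to Braunstein and Caves (1994). Writing the integral of a product as a higher-dimensional volume is a standard device in convex geometry. We apply it to equilibrium mass.

**Confidence Sets under Adaptive Sampling.** Converting a mixture or a regret bound into a confidence sequence is standard (Abbasi-Yadkori et al., 2011; Orabona and Jun, 2024). With the uniform prior, this gives a log-likelihood radius of $n\log t$ to leading order. Lower bounds of order $n\log t$ for adaptive regression are due to Khamaru et al. (2021) and Lattimore (2023). Our lower bound is in the spirit of the latter.

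## 3 Problem Formulation

**Portfolios on a Convex Body.** Let $K\subset\mathbb R^n$, $n\ge1$, be a convex body, that is, a compact convex set with nonempty interior. A *return* is a nonzero affine function that is nonnegative on $K$. It is positive on $\operatorname{int}K$. In round $t$, the learner chooses $\theta_t\in K$ and then observes an arbitrary return $x_t$. The regret is

$$\mathrm{Reg}_T:=\max_{\theta\in K}\sum_{t=1}^T\log x_t(\theta)-\sum_{t=1}^T\log x_t(\theta_t).$$

Since $s\mapsto\log(1+n/(2s))$ is convex, comparing (1) with an integral gives

$$r_n(T)\le\frac n2\log\Big(1+\frac{2T}{n}\Big)+\frac n2 .$$

**Linear MDPs.** Let the state and action spaces be finite. Let $\mathbb P$ be the set of parameters for which every $\langle\phi(\cdot|s,a),\theta\rangle$ is a probability vector. After identifying parameters with the same transition kernel, $\mathbb P$ is a polytope of dimension $n\le d-1$. We assume $n\ge1$ and regard $\mathbb P$ as a convex body $K$ in its affine hull.

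The actions may follow any history-dependent policy. Set

$$x_t(\theta):=\langle\phi(s_{t+1}|s_t,a_t),\theta\rangle,\qquad L_t(\theta):=\prod_{i=1}^t\frac{x_i(\theta)}{x_i(\theta^*)},\qquad G_t:=\max_{\theta\in K}\log L_t(\theta).$$

A maximizer $\hat\theta_t$ is an unregularized MLE. For each fixed $\theta\in K$, the process $L_t(\theta)$ is a nonnegative supermartingale with $L_0=1$.

The quantity $\Delta_t$ of Hung et al. is the regret of playing the current MLE. Without $p_{\min}$ it can be infinite, as the returns $\theta,\,1-\theta$ on $[0,1]$ show. We therefore use a different portfolio.

## 4 The Equilibrium Portfolio for Linear MDPs

**The Fisher Norm.** An *experiment* is a finite family $M=(x_y)$ of returns with $\sum_yx_y\equiv1$. Each state-action pair of a linear MDP defines one. For $\theta\in\operatorname{int}K$ and $v\in\mathbb R^n$, put

$$I_M(\theta;v):=\sum_y\frac{\langle\nabla x_y,v\rangle^2}{x_y(\theta)},\qquad \|v\|_{K,\theta}^2:=\sup_M I_M(\theta;v).$$

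Let $\|\cdot\|^*_{K,\theta}$ be the dual norm, and define

$$\rho_K(\theta):=\int_{\mathbb R^n}e^{-(\|\xi\|^*_{K,\theta})^2}d\xi,\qquad Z_n:=\frac{\pi^{n+1/2}}{\Gamma(\frac{n+1}2)},\qquad d\mu_K:=\frac{\rho_K(\theta)}{Z_n}\,d\theta .\tag{2}$$

Lemmas 1 and 2 show that $\mu_K$ is a probability measure, namely the equilibrium measure of $K$. If $\|v\|^2_{K,\theta}=v^\top I(\theta)v$ for a matrix $I(\theta)$, then $\rho_K=\pi^{n/2}\sqrt{\det I}$. Thus (2) extends Jeffreys' prior.

> **Algorithm 1: Equilibrium Portfolio**
>
> 1. **Input:** a convex body $K$. Set $f_0\equiv1$.
> 2. **For** $t=1,2,\dots$:
>    - Play $\theta_t=\int\theta f_{t-1}\,d\mu_K\big/\int f_{t-1}\,d\mu_K$.
>    - Observe $x_t$ and set $f_t=f_{t-1}x_t$.

**Features of the Equilibrium Portfolio.**

- **No tuning.** The algorithm depends only on $K$. It uses neither the horizon, nor $p_{\min}$, nor a norm bound.
- **Affine invariance.** The prior does not depend on how the transition model is parametrized.

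**Differences Between the Simplex and a General Feasible Set.**

- **No reduction to monomials.** On a simplex, every return is a nonnegative combination of $n+1$ coordinates, and (1) follows from Dirichlet integrals. A general body has no such coordinates.
- **No most informative experiment.** On a simplex, one experiment maximizes $I_M(\theta;v)$ for all $\theta$ and $v$. In general, the maximizer depends on both, and the norm is not Euclidean.

## 5 Regret Analysis

### 5.1 Regret Bound of the Equilibrium Portfolio

Since returns are affine, $\prod_{t\le T}x_t(\theta_t)=\int f_T\,d\mu_K$. We must therefore bound this integral from below without losing any constant. We first relate the Fisher norm to inscribed ellipses, allowing degenerate ones.

**Lemma 1.** *The supremum defining $\|\cdot\|_{K,\theta}$ is attained, and it defines a norm that is continuous in $\theta\in\operatorname{int}K$. Moreover, $\|v\|_{K,\theta}\le1$ if and only if there is $b\in\mathbb R^n$ with*

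$$\theta+v\sin\varphi+b(1-\cos\varphi)\in K\quad\text{for all }\varphi .\tag{3}$$

**Lemma 2** (Theorems 1.1 and 4.1 in Burns et al., 2010). *For $\theta\in\operatorname{int}K$, let $\delta(\theta,\cdot)$ be the gauge of the set of vectors $v$ that satisfy (3) for some $b$. Let $D_\theta$ be the polar of $\{v:\delta(\theta,v)\le1\}$. The complex Monge–Ampère measure of the extremal function of $K$ has total mass $(2\pi)^n$. It is concentrated on $\operatorname{int}K$, where its density is $n!\operatorname{vol}(D_\theta)$.*

Any norm on $\mathbb R^m$ with unit ball $B$ satisfies $\int e^{-\|\xi\|^2}d\xi=\Gamma(1+\frac m2)\operatorname{vol}(B)$. Lemmas 1 and 2 and the duplication formula for $\Gamma$ therefore give

$$\int_K\rho_K(\theta)\,d\theta=Z_n\quad\text{for every convex body }K\subset\mathbb R^n.\tag{4}$$

The next lemma builds a convex body out of the data.

**Lemma 3.** *Let $g_1,\dots,g_N$ be returns that all equal $1$ at a point $\theta_0\in K$. Define*

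$$\widetilde K:=\{(\theta,\eta)\in K\times\mathbb R^N:\ 0\le\eta_j\le g_j(\theta)\text{ for all }j\}.$$

*At an interior point of $\widetilde K$, write $\eta_j=p_jg_j(\theta)$ with $0<p_j<1$. Then, for every $(v,z)\in\mathbb R^n\times\mathbb R^N$,*

$$\|(v,z)\|^2_{\widetilde K,(\theta,\eta)}\le\|v\|_{K,\theta}^2+\max_jw_j^2,\qquad w_j:=\frac{z_j-p_j\langle\nabla g_j,v\rangle}{\sqrt{g_j(\theta)\,p_j(1-p_j)}}.\tag{5}$$

Call $K$ a *pyramid with height function* $g$ if $g$ is a return and $K=\operatorname{conv}\big(\{\theta_0\}\cup(K\cap\{g=0\})\big)$ for a point $\theta_0$ with $g(\theta_0)=1$.

**Theorem 1.** *For every convex body $K\subset\mathbb R^n$, every $T\ge1$ and all returns $x_1,\dots,x_T$,*

$$\int_K\prod_{t=1}^Tx_t\,d\mu_K\ \ge\ \Big(\prod_{t=1}^T\frac{2t-1}{2t-1+n}\Big)\max_K\prod_{t=1}^Tx_t .\tag{6}$$

*Equivalently, Algorithm 1 satisfies $\mathrm{Reg}_T\le r_n(T)$. Equality holds if and only if $K$ is a pyramid and all the $x_t$ are positive multiples of one height function.*

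Appendix B.1 contains the full proof.

*Proof Sketch.* Normalize the returns at the best portfolio in hindsight, list each of them twice, and form $\widetilde K\subset\mathbb R^{n+2T}$. By Lemma 3, the marginal of $\mu_{\widetilde K}$ on $K$ is at most an explicit constant times $(f_T/\max f_T)\,\mu_K$. By (4), this marginal has total mass one. Comparing the two masses gives (6).

**Corollary 1.** *Let $h_t:K\to(-\infty,\infty]$ be losses such that $e^{-\alpha h_t}$ is concave and not identically zero. Run Algorithm 1 with $x_t$ equal to an affine majorant of $e^{-\alpha h_t}$ that touches it at $\theta_t$. Then, for all $T$ and all $\theta\in K$,*

$$\sum_{t=1}^Th_t(\theta_t)\le\sum_{t=1}^Th_t(\theta)+\frac{r_n(T)}\alpha .$$

Such a majorant exists because $\theta_t$ is an interior point, and it is a return. The corollary then follows from Theorem 1 and $\alpha(h_t(\theta_t)-h_t(\theta))\le\log x_t(\theta)-\log x_t(\theta_t)$.

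**Remark 1.** On the simplex, every strategy has worst-case regret at least $r_n(T)-\frac n2\log2$, even if it knows $T$. This is classical, and Appendix A.4 includes the argument. Consequently, for all $n$ and $T$, no convex body has minimax regret more than $\frac n2\log2$ above that of the simplex.

### 5.2 Convergence Analysis of MLE in Linear MDPs

Hung et al. note that the maximum likelihood ratio is a submartingale, which prevents a direct concentration argument. Theorem 1 bounds it on every trajectory by $e^{r_n(t)}$ times the supermartingale $\int L_t\,d\mu_K$. Ville's inequality then gives the following.

**Corollary 2.** *Under every policy, $\mathbb E\,e^{G_t}\le e^{r_n(t)}$. With probability at least $1-\delta$, we have $G_t\le r_n(t)+\log(1/\delta)$ for all $t$.*

At fixed confidence, one dimension can be removed. The likelihood is nearly maximal on a whole segment that points from $\hat\theta_t$ toward $\theta^*$, and the next lemma exploits this.

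**Lemma 4.** *Let $f$ be a product of $t\ge1$ returns on a convex body $K\subset\mathbb R^n$. Let $x:K\to[0,1]$ be affine and nonconstant. Suppose that the image of $\{f\ge F\}$ under $x$ contains a closed interval $J$. Then*

$$\int f\,d\mu_K\ge\frac{|J|}{5\sqrt e}\,\sqrt{1+t/n}\;e^{-r_n(t)}F .$$

For $\delta\in(0,1)$, define

$$b_t:=r_n(t)-\frac12\log\Big(1+\frac tn\Big)+\log\frac{180\,\big(3+\log_2((n+1)t)\big)^2}{\delta},\qquad\beta_t:=b_t+\log(2b_t).$$

For fixed $n$ and $\delta$, we have $\beta_t=\frac{n-1}2\log t+O(\log\log t)$.

**Theorem 2.** *Let $\mathbf A_t:=\sum_{i\le t}\phi(s_{i+1}|s_i,a_i)\phi(s_{i+1}|s_i,a_i)^\top$. In every linear MDP and under every policy, with probability at least $1-\delta$,*

$$\tfrac12\|\hat\theta_t-\theta^*\|^2_{\mathbf A_t}\le G_t\le\beta_t\qquad\text{for all }t\ge1.$$

Appendix B.2 contains the full proof.

*Proof Sketch.* Intersect $K$ with balls of dyadic radii around $\theta^*$, and use the equilibrium measure of each intersection. At the scale of $\hat\theta_t-\theta^*$, Lemma 4 applies with $|J|\ge1/(4G_t)$. The shapes of these intersections do not matter, because the constant in Theorem 1 is the same for all of them.

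**Theorem 3.** *For every $n\ge2$ and $T\ge7$, there are a two-state linear MDP with $d=n+1$ and a policy such that, with probability one,*

$$G_T\ge\frac{n-1}2\log\frac{T}{2n^2\log^3(1+T)}-n .$$

The proof is in Appendix B.3. It follows that no likelihood radius valid for all linear MDPs can have a smaller coefficient of $\log t$ than $\beta_t$.

**Remark 2 (Connection with VBMLE).** Since $n\le d-1$, Theorem 2 gives an ellipsoid whose squared radius is at most $(d-2)\log t+O(\log\log t)$. It involves neither $p_{\min}$, nor the feature norms, nor the number of states. If $\theta^{\mathrm V}$ maximizes the unregularized objective $\log L_t(\theta)+\alpha(t)V^*(s;\theta)$, then on the same event

$$V^*(s;\theta^{\mathrm V})\ge V^*(s;\theta^*)-\beta_t/\alpha(t).$$

This is the optimism step in the analysis of VBMLE. We make no claim here about its remaining steps.

## 6 Examples

- **Simplex.** The coordinate experiment is the most informative one, so $\mu_K$ is Dirichlet(1/2). Theorem 1 recovers the result of Cover and Ordentlich.
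- **Euclidean ball.** The density of $\mu_K$ is proportional to $(1-|\theta|^2)^{-1/2}$ (see Burns et al., 2010).
- **Quantum states.** For $m\times m$ density matrices, experiments are measurements. The Fisher norm is a multiple of the Bures metric (Braunstein and Caves, 1994). Hence the posterior mean under the Bures prior has log-loss regret at most $r_{m^2-1}(T)$.
- **Planar bodies.** Here $e^{r_2(T)}=2T+1$. The table compares bounds on the wealth ratio $e^{\mathrm{Reg}_T}$.

| $T$ | 1 | 2 | 3 | 10 | 100 |
|---|---|---|---|---|---|
| Uniform prior, any planar body | 3 | 6 | 10 | 66 | 5151 |
| Equilibrium prior, any planar body | 3 | 5 | 7 | 21 | 201 |
| Minimax value on a triangle, $T$ known | 3 | 4.5 | 5.89 | 14.66 | 113.21 |

## 7 Conclusion

Replacing the simplex by the feasible set of a linear MDP costs nothing in the Cover–Ordentlich bound, at any horizon and in any dimension. The same inequality gives the optimal growth rate of likelihood confidence sets in linear MDPs. Two questions remain. We give no efficient implementation of Algorithm 1 for general bodies, although Theorem 2 needs none. We also do not know whether the gap $\frac n2\log2$ in Remark 1 can be removed at every finite horizon.

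## A Proofs of the Supporting Lemmas

We use two elementary facts about experiments. Splitting a return into a sum of returns cannot decrease $I_M$, because $(a+b)^2/(p+q)\le a^2/p+b^2/q$. Merging proportional returns leaves $I_M$ unchanged. Terms that vanish identically are always discarded.

### A.1 Proof of Lemma 1

Let $C:=\{a:1+\langle a,\theta'-\theta\rangle\ge0\text{ for all }\theta'\in K\}$. This is a convex body with $0$ in its interior. Every $a\in C$ satisfies $|a|\le1/\operatorname{dist}(\theta,\partial K)$.

Given an experiment, place mass $x_y(\theta)$ at $a_y=\nabla x_y/x_y(\theta)$. This produces a finitely supported probability measure on $C$ with mean zero, and every such measure arises in this way. The information $I_M(\theta;v)$ is the mean of $\langle a,v\rangle^2$. Hence $\|v\|^2_{K,\theta}=\psi(0)$, where

$$\psi(a):=\max\big\{s:(a,s)\in\operatorname{conv}\{(a',\langle a',v\rangle^2):a'\in C\}\big\}.$$

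The convex hull is compact, so the supremum is finite and attained. It is positive for $v\ne0$ because $0\in\operatorname{int}C$. As a supremum of seminorms, $\|\cdot\|_{K,\theta}$ is therefore a norm. Continuity in $\theta$ follows from the bound $|x(\theta')/x(\theta)-1|\le|\theta'-\theta|/\operatorname{dist}(\theta,\partial K)$, which holds for every return $x$.

The function $\psi$ is concave and dominates $\langle\cdot,v\rangle^2$. If $\psi(0)\le1$, a supergradient $2b$ of $\psi$ at $0$ gives

$$\langle a,v\rangle^2\le1+2\langle a,b\rangle\quad\text{for all }a\in C.\tag{7}$$

Conversely, averaging (7) over a mean-zero measure gives $\psi(0)\le1$.

By separation, (3) holds if and only if $1+\langle a,v\rangle\sin\varphi+\langle a,b\rangle(1-\cos\varphi)\ge0$ for all $a\in C$ and all $\varphi$. Minimizing over $\varphi$ turns this into

$$1+\langle a,b\rangle\ge\sqrt{\langle a,v\rangle^2+\langle a,b\rang^2}\quad\text{for all }a\in C.$$

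This is equivalent to (7), since (7) forces $1+\langle a,b\rangle\ge\frac12$. ∎

### A.2 Proof of Lemma 3

Take an experiment on $\widetilde K$, with returns $\tilde x_y(\theta,\eta)=u_y(\theta)+\sum_jb_{yj}\eta_j$. Write $b^+$ and $b^-$ for positive and negative parts. The function $u_y':=u_y-\sum_jb_{yj}^-g_j$ is the minimum of $\tilde x_y$ over the admissible $\eta$, so it is nonnegative on $K$. We have

$$\tilde x_y=u_y'+\sum_jb^+_{yj}\eta_j+\sum_jb^-_{yj}(g_j-\eta_j).$$

Since $\sum_y\tilde x_y$ is constant, $\sum_yb_{yj}^+=\sum_yb_{yj}^-=:c_j$.

Split each $\tilde x_y$ in this way and merge proportional terms. The information does not decrease, and the resulting experiment consists of the functions $u'_y$, $c_j\eta_j$ and $c_j(g_j-\eta_j)$. The functions $u'_y$ and $c_jg_j$ form an experiment $M$ on $K$. Evaluating its sum at $\theta_0$ gives $\sum_jc_j\le1$.

Put $\dot g_j=\langle\nabla g_j,v\rangle$. Expanding the squares gives

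$$\frac{z_j^2}{p_jg_j}+\frac{(\dot g_j-z_j)^2}{(1-p_j)g_j}=\frac{\dot g_j^2}{g_j}+\frac{(z_j-p_j\dot g_j)^2}{g_jp_j(1-p_j)}.$$

The information of the split experiment in the direction $(v,z)$ is therefore

$$I_M(\theta;v)+\sum_jc_jw_j^2,\tag{8}$$

which is at most $\|v\|^2_{K,\theta}+\max_jw_j^2$. ∎

### A.3 Proof of Lemma 4

This proof uses Theorem 1, which does not depend on Lemma 4.

Let $m=\lfloor t/n\rfloor$. If $m=0$, then $1+t/n<2$, and the claim follows directly from (6). Assume $m\ge1$, and let $B_k(p)=\binom mkp^k(1-p)^{m-k}$. Each function $f\cdot B_k(x)$ is a product of $t+m$ returns. Applying (6) to each of them gives

$$\int f\,d\mu_K=\sum_{k=0}^m\int fB_k(x)\,d\mu_K\ge e^{-r_n(t+m)}F\sum_{k=0}^m\max_{p\in J}B_k(p).$$

We claim that the last sum is at least $|J|\sqrt{m/8}$.

- If $m|J|<1$, this holds because the sum is at least $1$.
- If $m|J|\ge1$, then $J$ contains at least $m|J|/2$ points of the form $k/m$. Each contributes $B_k(k/m)\ge1/\sqrt{2m}$, by the standard bound $B_k(k/m)\ge\sqrt{m/(8k(m-k))}$ for $0<k<m$.

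Finally, $1+t/n\le m+2\le3m$, and $r_n(t+m)-r_n(t)\le mn/(2t)\le\frac12$. Since $\sqrt{24}<5$, the lemma follows. ∎

### A.4 Proof of the Claim in Remark 1

Restrict the returns to the $n+1$ coordinates of the simplex. The final wealth of any strategy is then a probability distribution on coordinate sequences. Hence some sequence gives that strategy no more wealth than the Dirichlet(1/2) portfolio. Let $k_0,\dots,k_n$ be the counts in this sequence.

Define $\chi(k):=\frac{\Gamma(k+1/2)}{\Gamma(1/2)}(e/k)^k$, with $\chi(0)=1$. By the Dirichlet integral, the regret of the Dirichlet(1/2) portfolio on the sequence is

$$r_n(T)+\log\chi(T)-\sum_{i=0}^n\log\chi(k_i).$$

By concavity, $\log\frac{\chi(k+1)}{\chi(k)}=\log(k+\frac12)-\int_k^{k+1}\log s\,ds\ge0$. By Stirling's formula, $\chi(k)\to\sqrt2$. Thus $\chi(k_0)\le\chi(T)$ and $\chi(k_i)\le\sqrt2$ for $i\ge1$. The regret is therefore at least $r_n(T)-\frac n2\log2$. ∎

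## B Proofs of the Main Theorems

### B.1 Proof of Theorem 1

**The inequality.** Let $\theta_0$ maximize $f=\prod_tx_t$ over $K$. The maximum is positive. Put $N=2T$ and $g_{2t-1}=g_{2t}=x_t/x_t(\theta_0)$, so that $\prod_j\sqrt{g_j}=f/f(\theta_0)$. Form the convex body $\widetilde K\subset\mathbb R^{n+N}$ of Lemma 3.

The linear map $(v,z)\mapsto(v,w)$ in (5) is triangular, with determinant $\prod_j(g_jp_j(1-p_j))^{-1/2}$. The dual of the norm $(\|v\|_{K,\theta}^2+\|w\|_\infty^2)^{1/2}$ is $((\|\xi\|_{K,\theta}^*)^2+\|\zeta\|_1^2)^{1/2}$. A smaller norm has a larger dual norm, and hence a smaller integral in (2). A change of variables now gives

$$\rho_{\widetilde K}(\theta,\eta)\le\rho_K(\theta)\,\prod_{j=1}^N\frac1{\sqrt{g_j(\theta)p_j(1-p_j)}}\int_{\mathbb R^N}e^{-\|\zeta\|_1^2}d\zeta .\tag{9}$$

The last integral equals $\frac{2^N}{N!}\Gamma(1+\frac N2)=Z_N/\pi^N$.

Integrate (9) over $\widetilde K$, using $d\eta_j=g_j(\theta)\,dp_j$ and $\int_0^1(p(1-p))^{-1/2}dp=\pi$. Applying (4) to $\widetilde K$, we obtain

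$$Z_{n+N}\le Z_nZ_N\int_K\prod_{j=1}^N\sqrt{g_j}\;d\mu_K .$$

This is (6), because

$$\frac{Z_{n+2T}}{Z_nZ_{2T}}=\frac{\Gamma(\frac{n+1}2)\,\Gamma(T+\frac12)}{\Gamma(\frac12)\,\Gamma(T+\frac{n+1}2)}=\prod_{t=1}^T\frac{2t-1}{2t-1+n}.$$

Both sides of (9) are continuous, and nested convex bodies of equal volume coincide. Therefore equality holds in (6) if and only if (5) is an equality at every interior point and in every direction.

**Pyramids give equality.** Suppose that every $g_j$ equals a height function $g$, whose apex is $\theta_0$. For any return $x$, the function $x-x(\theta_0)g$ vanishes at the apex and is nonnegative on the base. It is therefore nonnegative on $K$.

Take an experiment attaining $\|v\|_{K,\theta}^2$. Split $x_y(\theta_0)g$ off each of its returns, and merge these parts. Since $\sum_yx_y(\theta_0)=1$, the result is an optimal experiment that contains $g$. Now split $g$ into $\eta_j$ and $g-\eta_j$, where $j$ maximizes $|w_j|$. By (8), equality holds in (5).

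**Equality forces a pyramid.** Suppose that (5) is always an equality, and fix $j$. Let $\mathcal T$ be the intersection of the half-spaces $\{x\ge0\}$ over all returns with $x(\theta_0)=0$. This is a closed convex cone with apex $\theta_0$. Put $K^+:=\mathcal T\cap\{g_j\ge0\}$, so that $K\subset K^+$.

Given $\theta\in\operatorname{int}K$ and $v$, take any interior point $(\theta,\eta)$ of $\widetilde K$, and choose $z$ so that $w$ is the $j$-th unit vector. Apply the reduction of Appendix A.2 to an experiment attaining the left side of (5). By (8), we get $c_j=1$ and $I_M(\theta;v)=\|v\|_{K,\theta}^2$.

Thus $M$ contains $g_j$, and all its other returns vanish at $\theta_0$. Every return $x$ in $M$ is then nonnegative on $K^+$, so $|\nabla x|\le x(\theta)/\operatorname{dist}(\theta,\partial K^+)$. Summing over $M$ yields

$$\|v\|_{K,\theta}\le|v|/\operatorname{dist}(\theta,\partial K^+).\tag{10}$$

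Suppose that $K^+\ne K$. A segment from $\operatorname{int}K$ to a point of $K^+\setminus K$ meets $\partial K$ at some $\theta_1\in\operatorname{int}K^+$. Choose a return $x\le1$ with $x(\theta_1)=0$. The experiment $(x,1-x)$ gives $\|\nabla x\|_{K,\theta}^2\ge|\nabla x|^4/x(\theta)$. This tends to infinity as $\theta\to\theta_1$, which contradicts (10).

Hence $K=\mathcal T\cap\{g_j\ge0\}$. Since $K$ is bounded, every ray of $\mathcal T$ meets $\{g_j=0\}$. So $K$ is a pyramid with apex $\theta_0$ and height function $g_j$. Along each ray, $g_j$ decreases linearly from $1$ at the apex to $0$ where the ray leaves $K$. This determines $g_j$, so all the $g_j$ coincide. ∎

### B.2 Proof of Theorem 2

The function $-\log$ is $1$-strongly convex on $(0,1]$. Together with the first-order optimality of $\hat\theta_t$, this gives

$$G_t\ge\tfrac12\sum_{i\le t}\big(x_i(\hat\theta_t)-x_i(\theta^*)\big)^2=\tfrac12\|\hat\theta_t-\theta^*\|^2_{\mathbf A_t}.$$

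It remains to bound $G_t$.

**The good event.** Let $\|\cdot\|$ be the norm with unit ball $K-K$. For $j\ge0$, let $K_j:=\{\theta\in K:\|\theta-\theta^*\|\le2^{-j}\}$. Each $K_j$ is a convex body, and $K_0=K$.

By (6) with $T=1$, every experiment satisfies $\sum_y\max_Kx_y\le n+1$. Hence $m_i:=\max_Kx_i/x_i(\theta^*)$ has conditional mean at most $n+1$. It follows that

$$W_{t,j}:=\int L_t\,d\mu_{K_j},\qquad U_{t,j}:=\prod_{i\le t}\frac{1+2^{-j}m_i}{1+2^{-j}(n+1)}$$

are nonnegative supermartingales that start at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ both are at most $2(j+1)(j+2)/\delta$ for all $t$ and $j$. We work on this event.

Fix $t$, and put

$$j_*:=\lceil\log_2((n+1)t)\rceil,\qquad R:=\frac{2\big(3+\log_2((n+1)t)\big)^2}\delta .$$

Then $W_{t,j}\le R$ and $U_{t,j}\le R$ for all $j\le j_*$. Termwise comparison gives $r_n(t)\ge r_1(t)\ge\frac12\log(1+t)$, so $b_t\ge\log(90R)>1$. We may therefore assume $G_t\ge1$.

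**Case 1: $\hat\theta_t\in K_{j_*}$.** Here $x_i(\hat\theta_t)-x_i(\theta^*)\le2^{-j_*}\max_Kx_i$ for every $i$. Therefore

$$e^{G_t}\le U_{t,j_*}\exp\big(2^{-j_*}(n+1)t\big)\le eR,$$

and $G_t\le b_t$.

**Case 2: $2^{-j-1}<\|\hat\theta_t-\theta^*\|\le2^{-j}$ for some $j<j_*$.** Choose $\xi$ of dual norm one with $\langle\xi,\hat\theta_t-\theta^*\rangle=\|\hat\theta_t-\theta^*\|$, and set

$$x(\theta):=\tfrac12\big(1+2^j\langle\xi,\theta-\theta^*\rangle\big).$$

Then $x$ maps $K_j$ into $[0,1]$, with $x(\theta^*)=\frac12$ and $x(\hat\theta_t)>\frac34$.

By concavity, $\log L_t(\theta^*+s(\hat\theta_t-\theta^*))\ge sG_t$ for $s\in[0,1]$. For $s\in[1-1/G_t,1]$, the likelihood ratio is thus at least $e^{G_t-1}$, while $x$ covers an interval of length at least $1/(4G_t)$. Lemma 4, applied on $K_j$, gives

$$R\ge W_{t,j}\ge\frac{\sqrt{1+t/n}}{20\,e^{3/2}\,G_t}\;e^{G_t-r_n(t)} .$$

Since $20e^{3/2}<90$, we obtain $G_t-\log G_t\le b_t$. Because $\log G_t\le G_t/2$, this first gives $G_t\le2b_t$, and then $G_t\le b_t+\log(2b_t)$. ∎

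### B.3 Proof of Theorem 3

**The model.** The states are $\pm1$. The actions form a finite set of unit vectors in $\mathbb R^n$, specified below, that includes the coordinate vectors. Let $\phi(s'|s,a)=\frac12(1,s'a)$. The feasible parameters are the vectors $(1,\theta)$ with $|\langle a,\theta\rangle|\le1$ for all actions $a$. Thus $K$ is an $n$-dimensional polytope containing the unit ball. Take $\theta^*=0$.

**The policy.** Put $\lambda=n\log^3(1+T)$ and

$$S_t=\sum_{i\le t}s_{i+1}a_i,\qquad H_t=\lambda I+\sum_{i\le t}a_ia_i^\top,\qquad Q_t=S_t^\top H_t^{-1}S_t .$$

Choose a unit vector $a_{t+1}$ orthogonal to $H_t^{-1}S_t$, in the plane spanned by eigenvectors for the two smallest eigenvalues of $H_t$. Break ties deterministically. Over all trajectories of length $T$, this rule uses finitely many vectors. These vectors and the coordinate vectors form the action set.

**Growth of $Q_t$.** The second smallest eigenvalue of $H_t$ is at most $\operatorname{tr}(H_t)/(n-1)$. Hence

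$$\omega_t:=a_{t+1}^\top H_t^{-1}a_{t+1}\ge\frac{n-1}{n\lambda+t}.$$

By orthogonality and the Sherman–Morrison formula,

$$Q_{t+1}=Q_t+\omega_t-\frac{\omega_t^2}{1+\omega_t}=Q_t+\frac{\omega_t}{1+\omega_t},$$

whichever next state occurs. We sum this identity, using $\frac{\omega_t}{1+\omega_t}\le\log(1+\omega_t)=\log\frac{\det H_{t+1}}{\det H_t}$ for the upper bound. This gives

$$(n-1)\log\Big(1+\frac{T}{n\lambda+n}\Big)\le Q_T\le n\log(1+T).$$

**The likelihood.** Let $\tilde\theta=H_T^{-1}S_T$ and $\varepsilon=1/\log(1+T)\le\frac12$. Since $\lambda|\tilde\theta|^2\le Q_T$, we have $|\tilde\theta|\le\varepsilon$, and so $\tilde\theta\in K$. The inequality $\log(1+z)\ge z-\frac{z^2}{2(1-\varepsilon)}$ holds for $|z|\le\varepsilon$. It yields

$$G_T\ge\sum_{i\le T}\log\big(1+s_{i+1}\langle a_i,\tilde\theta\rangle\big)\ge Q_T-\frac{Q_T}{2(1-\varepsilon)}\ge\frac{Q_T}2-\varepsilon Q_T\ge\frac{Q_T}2-n .$$

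The theorem follows because $n\lambda+n\le2n^2\log^3(1+T)$. ∎
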